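\documentclass{article}

\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bw{\mathbf w}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\cW{\mathcal W}
\def\cV{\mathcal V}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\Ra{R_{\rm avg}}
\def\Rk{R_{\rm ker}}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{One Bias Correction Suffices: Block Averaging is Ridge Regression
with a Kernel Learned from a Single Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, what can be learned by averaging estimators
computed on separate data blocks. The setting is Gaussian regression with an arbitrary
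design common to the blocks, an arbitrary quadratic loss, and an arbitrary compact convex
model class. We prove that every averaging scheme, whatever nonlinear or higher order bias
correction it uses, is matched by one step of ridge regression on the residuals, where the
pilot estimate and the kernel are learned from a single block. The result holds for any
number of blocks and its constants do not depend on the dimension. It yields a geometric
description of the whole bias-variance trade-off on every convex class. It fails by a
polynomial factor if convexity is dropped or if the kernel is fixed in advance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large data sets often come in blocks, either because they arrive over time or because
they are stored on different machines. A simple way to learn from them is to run a base
algorithm on each block and to average the outputs. If the base algorithm has bias $b$
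and variance $v$, the average over $t$ blocks has mean squared error $b^2+v/t$.
An algorithm tuned for one block can therefore be a poor choice for many blocks.

Wu \cite{wu} raised the problem of choosing the base algorithm and proposed to correct the
bias of ridge regression and of its kernel version. The correction amounts to a second ridge
regression on the residuals of the first. That paper ends by considering corrections of
higher order. They reduce the asymptotic bias further, but they did not help in the simulations.

Behind this observation lies a general question. There are many ways to reduce bias, such as
iterated corrections, the jackknife, and unbiased estimation of polynomials. They can be
applied to ridge regression, but also to the LASSO, to low rank estimators, and to shape
constrained estimators. How well can the best of all these base algorithms do, and does it
need more than one correction?

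In this paper we answer the question, up to logarithmic factors, for all convex model classes
in Gaussian regression. Consider the following two ways of using $t$ blocks.
\begin{enumerate}
\item[(a)] Apply arbitrary algorithms to the blocks and average the outputs.
\item[(b)] Learn a pilot estimate and a kernel from the first block and freeze them.
Then correct the pilot by kernel ridge regression on the residuals of all blocks.
\end{enumerate}
We prove that (a) and (b) have the same power. So one linear correction is always enough.
The same statement limits every bias correction method. In the worst case, averaging can
exploit nonlinear structure, such as an unknown support, only as far as one block can find it.
The other blocks help only to fit linear coefficients.

The algorithm and the equivalence are stated in Section \ref{sec:main} and proved in
Section \ref{sec:pf1}. Section \ref{sec:width} gives the geometric form of the result and
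two examples that delimit it, with proofs in Section \ref{sec:pf2}.
Section \ref{sec:stream} treats data streams of unknown length, and
Section \ref{sec:conclusion} discusses what remains open.

\subsection{Related Work}

Averaging is known to attain minimax rates over Hilbert space balls when the number of blocks
is not too large. This was shown for kernel ridge regression \cite{zdw}, for its bias corrected
version \cite{gsw, sunwu}, and for spectral and stochastic gradient methods \cite{lincevher}.
The admissible number of blocks for ridge regression is studied in \cite{lsc}.
For sparse models, debiased LASSO estimators are averaged and then thresholded in \cite{llst}.
The last step takes that method outside the class (a).

The closest earlier results concern the bias-variance trade-off. For a single linear functional
on a convex class, affine estimators are nearly minimax \cite{donoho}, and Low \cite{low} proved
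that they attain the optimal trade-off. For a whole vector, affine estimators are nearly minimax
on orthosymmetric quadratically convex sets \cite{dlm}, but not on general convex sets.
Derumigny and Schmidt-Hieber \cite{dsh} developed general lower bound inequalities for the
trade-off and applied them to particular classes, including Sobolev balls and sparse vectors.
Neykov \cite{neykov} characterized the minimax risk on every convex set, which is the case $t=1$
of our problem. Our result can be read as a vector version of Low's theorem, in which the affine
estimator has to be selected from the data.

The proof has two main ingredients. The first, Lemma \ref{lem:local}, splits an arbitrary prior
into pieces that satisfy a Poincar\'e inequality after smoothing. Decompositions into well behaved
pieces appear in the work of Austin \cite{austin} and Eldan \cite{eldan}. What we need, and prove,
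is that the piece can be selected from noisy data. We use the information bottleneck
functional \cite{tpb} and the classical link between contraction of information and maximal
correlation \cite{ag}; see \cite{lizadik} for recent relations to functional inequalities.
The second ingredient, Lemma \ref{lem:linear}, linearizes an arbitrary estimator.
It combines a Stein type expansion as in \cite{barbour}, an iterated Poincar\'e inequality as in
\cite{liuli}, and Richardson extrapolation over independent copies of the parameter.
Splitting a Gaussian observation by added noise is a standard device; see e.g.\ \cite{nemirovski}.

\section{Bias correction with a learned kernel}
\label{sec:main}

We observe independent blocks
$$\by_i = X\bw+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2I_n),\qquad i=1,\ldots,t.$$
The design $X\in\RR^{n\times p}$ and the noise level $\sigma$ are known, and $\bw$ belongs to a
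known compact convex set $\cW\subset\RR^p$. No condition is imposed on $X$, and $p$ may exceed $n$.
The loss is $\|M(\hat\bw-\bw)\|^2$ for a given matrix $M$. The choice $M=I$ gives the estimation
error and $M=X/\sqrt n$ gives the prediction error. Nonparametric regression at $n$ design points
is the case $X=I$.

An \emph{averaging scheme} is an estimator
$$\bar\bw_t=\frac1t\sum_{i=1}^t A_i(\by_i),$$
where the $A_i$ are arbitrary measurable maps. They may depend on $t$ and may use independent
randomization. Let
$$\mse(\bw)=\bE\left[\|M(\bar\bw_t-\bw)\|^2\right],\qquad
\Ra(t)=\inf_{A_1,\ldots,A_t}\ \sup_{\bw\in\cW}\mse(\bw).$$

Now we describe the bias corrected algorithm. Given a block $\by$, draw $\zeta\sim N(0,\sigma^2I)$
and put $\by'=\by+\zeta$ and $\by''=\by-\zeta$. These are independent $N(X\bw,2\sigma^2I)$ vectors.
A \emph{selection rule} is a possibly randomized map from $\by'$ to a pair $(\mu,\Gamma)$.
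Here $\mu\in\RR^p$ is a pilot estimate and $\Gamma$ is a positive semidefinite $p\times p$ matrix,
which defines the kernel $K(\bx,\bx')=\bx^\top\Gamma\bx'$. The corrected estimator is
\begin{equation}\label{eq:alg}
\hat\bw^\sharp=\mu+S(\by''-X\mu),\qquad
S=\Gamma X^\top(\lambda I+X\Gamma X^\top)^{-1},\qquad \lambda=\frac{2\sigma^2}{t}.
\end{equation}
If the splitting is omitted, $\Gamma$ is a multiple of $I$, and $\mu$ is the corresponding ridge
estimator, then \eqref{eq:alg} is the estimator of \cite{wu}.

The algorithm can be used in two ways. In the \emph{frozen} version, $(\mu,\Gamma)$ is selected once
from $\by_1'$ and used for all blocks. The average is then $\mu+S(\frac1t\sum_i\by_i''-X\mu)$,
and its mean squared error equals $r(\bw)=\bE[L(\bw;\mu,\Gamma)]$, where
$$L(\bw;\mu,\Gamma)=\|M(I-SX)(\bw-\mu)\|^2+\lambda\|MS\|_F^2$$
and $\|\cdot\|_F$ is the Frobenius norm. In the \emph{local} version, each block applies the rule to
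its own $\by_i'$. This is an averaging scheme. With $e=M(I-SX)(\mu-\bw)$, its error is
\begin{equation}\label{eq:jensen}
\|\bE e\|^2+\frac1t\bE\|e-\bE e\|^2+\lambda\bE\|MS\|_F^2\ \le\ r(\bw).
\end{equation}
Let $\Rk(t)$ be the infimum of $\sup_{\bw\in\cW}r(\bw)$ over all selection rules. Finally, put
$$\Delta=\max_{\bw,\bw'\in\cW}\|M(\bw-\bw')\|,\qquad
B=\max_{\bw,\bw'\in\cW}\frac{\|X(\bw-\bw')\|}{\sigma},\qquad \omega=2+t+tB^2 .$$
Throughout, $C$ and $c$ denote positive absolute constants.

\begin{theorem}\label{thm:point}
Let $\psi:\cW\to[0,\infty)$ have convex sublevel sets. Suppose that some averaging scheme satisfies
$\mse(\bw)\le\psi(\bw)$ for all $\bw\in\cW$. Then there is a selection rule such that
$$r(\bw)\le C(\log\omega)^9\,\psi(\bw)+\frac{\Delta^2}{\omega}\qquad\hbox{for all }\bw\in\cW.$$
If $\psi$ is convex, the exponent $9$ can be replaced by $8$.
\end{theorem}

For a positive semidefinite matrix $\Gamma$, define
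\begin{equation}\label{eq:Phi}
\Phi(\Gamma)=\min_J\left\{\|(M-JX)\Gamma^{1/2}\|_F^2+\lambda\|J\|_F^2\right\}.
\end{equation}
The minimum is attained at $J=MS$. So $\Phi(\Gamma)$ is the Bayes risk of ridge regression under a
prior with covariance $\Gamma$.

\begin{theorem}\label{thm:minimax}
For all $X$, $M$, $\sigma$, $t$ and every compact convex $\cW$,
\begin{enumerate}
\item[{\rm (i)}] $\Ra(t)\le\Rk(t)\le C(\log\omega)^8\,\Ra(t)$.
\item[{\rm (ii)}] $\Rk(t)=\sup_\pi\bE\left[\Phi\big(\Cov(\bw\,|\,\by')\big)\right]$,
where $\bw\sim\pi$ and $\pi$ ranges over the finitely supported priors on $\cW$.
\end{enumerate}
\end{theorem}

If the entries of $X\bw/\sigma$ are bounded on $\cW$, then $\log\omega=O(\log(2nt))$ however large
$p$ is. For the prediction error, the term $\Delta^2/\omega$ is at most $\sigma^2/(nt)$.

Theorem \ref{thm:point} also covers adaptive schemes. Suppose a scheme attains bounds
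$\psi_1\le\cdots\le\psi_m$ on nested convex classes $\cW_1\subset\cdots\subset\cW_m=\cW$.
Then $\psi(\bw)=\min\{\psi_j:\bw\in\cW_j\}$ has convex sublevel sets. Hence one selection rule
attains all these bounds together, with the loss stated in the theorem.

Note that both theorems concern the frozen version. A general scheme can make a large error on each
block and arrange for these errors to cancel in the average, and this is how higher order corrections
work. The frozen version has no such cancellation, apart from the averaging of a linear noise term.

\section{Proofs of Theorem \ref{thm:point} and Theorem \ref{thm:minimax}}
\label{sec:pf1}

After dividing $X$ and $\by_i$ by $\sigma$, we may assume $\sigma=1$. We begin with two reductions.

\begin{lemma}\label{lem:one}
If an averaging scheme has finite error on $\cW$, there is a nonrandom estimator $A(\by)$ of $M\bw$
whose bias $b(\bw)=\|\bE A-M\bw\|$ and variance $v(\bw)=\bE\|A-\bE A\|^2$ satisfy
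$b^2(\bw)+v(\bw)/t\le\mse(\bw)$ on $\cW$.
\end{lemma}

\begin{proof}
Let $v_i$ be the variance of $MA_i$ and put $A(\by)=\frac1t\sum_i\bE[MA_i(\by)\,|\,\by]$.
By independence, $\mse=b^2+t^{-2}\sum_iv_i$. By Jensen's inequality, $v\le t^{-1}\sum_iv_i$.
\end{proof}

Let $\cA$ be the compact set of all pairs (mean, covariance) of probability measures on $\cW$.

\begin{lemma}\label{lem:minimax}
Let $h:\cW\to\RR$. Suppose that for every finitely supported prior $\pi$ there is a selection rule
with values in $\cA$ and $\int r\,d\pi\le\int h\,d\pi$. Then for every $\varepsilon>0$ there is a
selection rule with $r\le h+\varepsilon$ on $\cW$.
\end{lemma}

\begin{proof}
Since $L$ is uniformly continuous on $\cW\times\cA$, we can round $\cA$ to a finite subset $\cA_0$
while changing $L$ by at most $\varepsilon$. A randomized rule with values in $\cA_0$ is a measurable
map from $\RR^n$ to a simplex. These maps form a convex and weakly compact subset of the vector valued
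space $L^2(N(0,2I))$. Each $r(\bw)$ is a continuous linear functional of the map, because the
likelihood ratio of $N(X\bw,2I)$ to $N(0,2I)$ is square integrable.
By the finite dimensional minimax theorem, any finitely many of the weakly closed constraints
$r(\bw)\le h(\bw)+\varepsilon$ can be met together. By compactness, all of them can.
\end{proof}

The next two lemmas decompose a prior. We write $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual
information, and $\xi,\xi_0,\xi_1,\ldots$ for standard Gaussian vectors in $\RR^n$.
We use three known facts, in which $\xi$ is independent of all other variables.
\begin{enumerate}
\item[(F1)] $I(Z;Z+\sqrt\kappa\,\xi)\le\bE\|Z-z_0\|^2/(2\kappa)$ for every fixed $z_0$.
\item[(F2)] $I(V;\sqrt\tau\,\xi_0+\sqrt\kappa\,\xi)\le\frac{\tau}{\tau+\kappa}\,I(V;\xi_0)$ for every
$V$ coupled with $\xi_0$.
\item[(F3)] A random vector $Z$ with law $q$ can be coupled with a standard Gaussian vector $\xi_*$
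so that $\bE\|Z-\xi_*\|^2\le2\,{\rm KL}(q\,\|\,N(0,I))$.
\end{enumerate}
Here (F1) is the usual bound for a Gaussian channel, (F2) is the decay of relative entropy along the
Ornstein--Uhlenbeck semigroup \cite[Chapter 5]{bgl}, and (F3) is Talagrand's inequality \cite{talagrand}.

Let $\bw$ take finitely many values in $\cW$ and put $\theta=X\bw$. For a finite valued variable $Q$
coupled with $\bw$, define
$$D(Q;s,\eta)=\sup_U\left\{I(U;\theta+\sqrt s\,\xi\,|\,Q)-\eta\,I(U;\bw\,|\,Q)\right\}.$$
The supremum is over all finite valued $U$ coupled with $(\bw,Q)$, and $\xi$ is independent of
$(\bw,Q,U)$. This quantity is nonincreasing in $s$, and $0\le D(Q;s,\eta)\le B^2/(2s)$ by (F1).
It measures how far noise of variance $s$ is from contracting all information about $\bw$ by the
factor $\eta$. The next lemma reduces it with the help of one noisy observation.
We say that $V$ is \emph{generated from} $Z$ if it is a function of $Z$ and of independent randomness.

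\begin{lemma}\label{lem:step}
Let $s,\eta,\alpha,\tau,\kappa,\varepsilon>0$ with $\tau/\kappa\le\eta$. Let $Z=\theta+\sqrt\tau\,\xi_0$,
where $\xi_0$ is independent of $(\bw,Q)$. There is a finite valued $Q'$, generated from $(Q,Z)$, such that
$$D\big((Q,Q');\,s+\tau+2\kappa,\,\eta+\alpha\big)\le\frac{\tau}{\kappa\alpha}\,D(Q;s,\eta)+\varepsilon.$$
\end{lemma}

\begin{proof}
Write $D=D(Q;s,\eta)$ and $T=Z+\sqrt{s+\kappa}\,\xi$. For finite valued $V$ generated from $(Q,Z)$, let
$$\mathcal J(V)=I(V;T\,|\,Q)-(\eta+\alpha)\,I(V;Z\,|\,Q).$$

We first bound $\mathcal J$. Realize $T$ as $T_1+T_2$, where $T_1=\theta+\sqrt s\,\xi_1$ and
$T_2=\sqrt\tau\,\xi_0+\sqrt\kappa\,\xi_2$ with fresh $\xi_1,\xi_2$. By the chain rule, the definition
of $D$, and (F2),
\begin{align*}
I(V;T\,|\,Q)&\le I(V;T_1\,|\,Q)+I(V;T_2\,|\,Q,T_1)\\
&\le D+\eta\,I(V;\bw\,|\,Q)+I(\bw,Q,V;T_2)\\
&\le D+\eta\,I(V;\bw\,|\,Q)+\eta\,I(\bw,Q,V;\xi_0).
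\end{align*}
Since $\xi_0$ is independent of $(\bw,Q)$, we have $I(\bw,Q,V;\xi_0)=I(V;Z\,|\,\bw,Q)$.
Since $V$ is generated from $(Q,Z)$, it follows that
\begin{equation}\label{eq:chain}
I(V;\bw\,|\,Q)+I(\bw,Q,V;\xi_0)=I(V;\bw,Z\,|\,Q)=I(V;Z\,|\,Q).
\end{equation}
Therefore $\mathcal J(V)\le D-\alpha I(V;Z\,|\,Q)$. A constant $V$ has $\mathcal J(V)=0$, so we can
choose $Q'$ with $\mathcal J(Q')\ge\max\{0,\sup\mathcal J-\varepsilon\}$. Put $\bar Q=(Q,Q')$.
By \eqref{eq:chain},
\begin{equation}\label{eq:small}
I(\bw,\bar Q;\xi_0)\le I(Q';Z\,|\,Q)\le D/\alpha.
\end{equation}

Now let $U$ be finite valued and coupled with $(\bw,\bar Q)$. Extend the coupling so that $U$ and $Z$
are conditionally independent given $(\bw,\bar Q)$. The expression $\mathcal J((Q',U))$ depends only on
the joint law of $(Q,Z,Q',U)$, and this law is also realized by a variable generated from $(Q,Z)$.
Hence $\mathcal J((Q',U))\le\mathcal J(Q')+\varepsilon$. By the chain rule and data processing,
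\begin{equation}\label{eq:opt}
I(U;T\,|\,\bar Q)\le(\eta+\alpha)I(U;Z\,|\,\bar Q)+\varepsilon
\le(\eta+\alpha)I(U;\bw\,|\,\bar Q)+\varepsilon .
\end{equation}

The noise in $T$ contains $\xi_0$, which is not independent of $\bar Q$, so it remains to replace it.
Apply (F3) to the conditional law of $\xi_0$ given $(\bw,\bar Q,U)$. This law does not depend on $U$.
By \eqref{eq:small}, we obtain a standard Gaussian $\xi_*$, independent of $(\bw,\bar Q,U)$, with
$\bE\|\xi_*-\xi_0\|^2\le2D/\alpha$. Take $\xi$ and $\xi_3$ independent of each other and of all these
variables, and put
$$N=\sqrt\tau\,(\xi_*-\xi_0)+\sqrt\kappa\,\xi_3 .$$
Then $T+N-\theta$ has law $N(0,(s+\tau+2\kappa)I)$ and is independent of $(\bw,\bar Q,U)$.
By data processing and (F1),
\begin{align*}
I(U;T+N\,|\,\bar Q)&\le I(U;T\,|\,\bar Q)+I(U;N\,|\,\bar Q,T)\\
&\le I(U;T\,|\,\bar Q)+I(\xi_*-\xi_0;N)\ \le\ I(U;T\,|\,\bar Q)+\frac{\tau D}{\kappa\alpha}.
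\end{align*}
Combining this with \eqref{eq:opt} and taking the supremum over $U$ proves the lemma.
\end{proof}

We call a finitely supported probability measure $\nu$ on $\cW$ \emph{$s$-regular} if
$T=X\bw+\sqrt s\,\xi$, with $\bw\sim\nu$, satisfies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var g(T)\le2s\,\bE\|\nabla g(T)\|^2
\end{equation}
for all smooth square integrable $g$.

\begin{lemma}\label{lem:local}
Let $\bw$ take finitely many values in $\cW$, let $k\ge1$ be an integer, and put $s=131k^3$.
There are finite valued variables $Q$ and $U$ such that
\begin{enumerate}
\item[{\rm (i)}] $Q$ is generated from an observation $\by'\sim N(X\bw,2I)$;
\item[{\rm (ii)}] $I(U;\bw\,|\,Q)\le2\cdot4^{-k}(1+B^2)$;
\item[{\rm (iii)}] every conditional law of $\bw$ given $(Q,U)$ is $s$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=2k$, $\alpha=1/(8k)$ and $\kappa=64k^2$, so that $\tau/(\kappa\alpha)=1/4$ and
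$\tau/\kappa\le1/8$. Let $\xi_1,\ldots,\xi_k$ be independent with average $\bar\xi$, and put
$Z_j=\by'+\sqrt\tau(\xi_j-\bar\xi)$. Given $\bw$, the $Z_j$ are independent $N(\theta,\tau I)$ vectors.

Start from a constant variable, for which $D(\cdot\,;1,1/8)\le B^2/2$. Apply Lemma \ref{lem:step}
successively with $Z_1,\ldots,Z_k$ and $\varepsilon=4^{-k-1}$. Since $1+k(\tau+2\kappa)\le s$, the
resulting variable $Q$ satisfies (i) and
$$D(Q;s,1/4)\le4^{-k}B^2/2+4\varepsilon/3\le4^{-k}(1+B^2)/2 .$$

Let $T=\theta+\sqrt s\,\xi$. We claim that the supremum defining $D(Q;s,1/2)$ is attained.
For each value of $Q$, a choice of $U$ is a representation of the conditional law of $\bw$ as a finite
mixture $\sum_up_u\nu_u$. By the chain rule, the task is to minimize $\sum_up_u\chi(\nu_u)$, where
$\chi(\nu)=I_\nu(\bw;T)-\frac12H(\nu)$ and $H$ is the entropy. The function $\chi$ is continuous on a
finite dimensional simplex. So the convex hull of its graph is compact, and the claim follows.

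Let $U$ be a maximizer. Then (ii) follows from
$$0\le I(U;T\,|\,Q)-\tfrac12I(U;\bw\,|\,Q)\le D(Q;s,1/4)-\tfrac14I(U;\bw\,|\,Q).$$

To prove (iii), fix a conditional law $\nu$ given $(Q,U)$. Under $\nu$ we have
$I(V;T)\le\frac12I(V;\bw)$ for every finite valued $V$ generated from $\bw$, since otherwise splitting
$\nu$ would improve $U$. For a centered function $\varphi$, let $V=\pm1$ with conditional probabilities
$(1\pm x\varphi(\bw))/2$. As $x\to0$,
$$I(V;\bw)=\tfrac{x^2}2\bE[\varphi^2]+O(x^4),\qquad
I(V;T)=\tfrac{x^2}2\bE\left[(\bE[\varphi\,|\,T])^2\right]+O(x^4).$$
So the operator $\varphi\mapsto\bE[\varphi\,|\,T]$ has squared norm at most $1/2$ on centered functions,
and so does its adjoint. By the Gaussian Poincar\'e inequality,
$$\Var g(T)=\bE\Var(g(T)\,|\,\bw)+\Var\bE[g(T)\,|\,\bw]\le s\,\bE\|\nabla g(T)\|^2+\tfrac12\Var g(T).$$
This is \eqref{eq:poincare}.
\end{proof}

The next lemma is where convexity enters. It produces a linear estimator from an arbitrary one.

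\begin{lemma}\label{lem:linear}
Let $A$ be an estimator of $M\bw$ from one block, with finite bias $b$ and variance $v$ on $\cW$.
Let $k\ge2$ be an integer with $4^k\ge t$, let $s\ge k$, and let $\nu$ be $s$-regular with covariance
$\Gamma$. There are nonnegative weights $a_0,\ldots,a_k$ with sum one such that the following holds.
If $\bw_0\in\cW$ is fixed, $\bw_1,\ldots,\bw_k$ are independent with law $\nu$, and
$\bw_*=\sum_{i=0}^ka_i\bw_i$, then
$$\Phi(\Gamma)\le260\,k^5s\ \bE\left[b^2(\bw_*)+v(\bw_*)/t\right].$$
\end{lemma}

\begin{proof}
\emph{The weights.} Let $x_i=(1-\cos(i\pi/k))/2$ for $i=0,\ldots,k$, and let $l_i$ be the Lagrange
basis polynomials for these nodes. The sign of $l_i'(0)$ is $(-1)^{i+1}$. The polynomial
$\cos(k\arccos(1-2x))$ takes the value $(-1)^i$ at $x_i$ and has derivative $-2k^2$ at $0$.
Interpolating it gives $\sum_i|l_i'(0)|=2k^2$. Put
$$\delta=(16s(k+1))^{-1/2},\qquad a_i=\delta x_i,\qquad c_i=l_i'(0)/\delta\qquad(1\le i\le k).$$
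Since $s\ge k$, we have $k\delta\le1$, so $a_0=1-\sum_{i\ge1}a_i\ge0$. Interpolating the monomials gives
\begin{equation}\label{eq:weights}
\sum_{i=1}^kc_ia_i=1,\qquad\sum_{i=1}^kc_ia_i^j=0\quad(2\le j\le k).
\end{equation}
Moreover, $\beta=\sum_{i\ge1}|c_i|$ satisfies $\beta^2\le4k^4/\delta^2\le128k^5s$.

\emph{The smoothed estimator.} Let $T_i=X\bw_i+\sqrt s\,\xi_i$ with independent $\xi_i$, and put
$$z=a_0X\bw_0+\sum_{i=1}^ka_iT_i,\qquad\rho^2=1-s\sum_{i=1}^ka_i^2\in[\tfrac12,1).$$
Given $\bw_1,\ldots,\bw_k$, the vector $\by=z+\rho\xi$ has law $N(X\bw_*,I)$, and $\bw_*\in\cW$.
The function $G(x)=\bE A(x+\rho\xi)$ is smooth. Hence
$e=\bE[G(z)\,|\,\bw_1,\ldots,\bw_k]-M\bw_*$ is well defined and has norm $b(\bw_*)$.
Let $\|D^jG\|^2$ denote the sum of squares of all entries of the $j$th derivative tensor.
Parseval's identity for Hermite polynomials gives
$$\sum_{j\ge1}\frac{\rho^{2j}}{j!}\|D^jG(z)\|^2=\bE\left[\|A(\by)-G(z)\|^2\,\big|\,z\right].$$
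Since $G(z)=\bE[A(\by)\,|\,z,\bw_*]$, the right side has expectation at most $\bar v=\bE v(\bw_*)$. Thus
\begin{equation}\label{eq:hermite}
\bE\|D^jG(z)\|^2\le2^jj!\,\bar v\qquad(j\ge1).
\end{equation}

\emph{An expansion.} Let $\mu$ be the mean of $\nu$ and $u_i=\Gamma^{-1/2}(\bw_i-\mu)$, with the
pseudoinverse if $\Gamma$ is singular. Then $\bE u_i=0$, $\bE[u_iu_i^\top]\preceq I$ and
$\bE[\bw_iu_i^\top]=\Gamma^{1/2}$.

Given vector valued symmetric tensors $H_0,\ldots,H_k$ of orders $0,\ldots,k$, there is a unique vector
valued polynomial $P$ of degree at most $k$ with $\bE D^jP(T_1)=H_j$ for all $j\le k$. Indeed, these
equations form a triangular system for its coefficients. As $P$ is linear in the $H_j$, we can write
$$\bE[P(T_1)u_1^\top]=\sum_{j=0}^kK_j(H_j)$$
with linear maps $K_j$ that depend only on $X$, $\nu$, $s$ and $k$. If only $H_0$ is nonzero, $P$ is
constant, so $K_0=0$. If only $H_1$ is nonzero, $P(x)=H_1(x-X\mu)$, so $K_1(H_1)=H_1X\Gamma^{1/2}$.

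Let $g$ be smooth, with square integrable derivatives of orders $0$ to $k+1$, and choose
$H_j=\bE D^jg(T_1)$. All derivatives of $g-P$ of order at most $k$ then have mean zero.
Bessel's inequality, followed by $k+1$ entrywise applications of \eqref{eq:poincare}, gives
\begin{align*}
\Big\|\bE[g(T_1)u_1^\top]-\sum_{j=1}^kK_j\big(\bE D^jg(T_1)\big)\Big\|_F^2
&\le\bE\|(g-P)(T_1)\|^2\\
&\le(2s)^{k+1}\,\bE\|D^{k+1}g(T_1)\|^2 .
\end{align*}
Apply this to $G(z)$ as a function of $T_i$, with the other $T_l$ fixed, and then average over them.
We obtain
\begin{equation}\label{eq:expansion}
\bE[G(z)u_i^\top]=\sum_{j=1}^ka_i^j\,K_j\big(\bE D^jG(z)\big)+R_i,
\end{equation}
where, by Jensen's inequality and \eqref{eq:hermite},
$$\|R_i\|_F^2\le(4s\delta^2)^{k+1}(k+1)!\,\bar v\le4^{-k-1}\bar v\le\bar v/t .$$

\emph{Cancellation.} The matrices $K_j(\bE D^jG(z))$ do not depend on $i$. Multiply
\eqref{eq:expansion} by $c_i$ and sum. By \eqref{eq:weights}, only the term $j=1$ survives.
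With $u=\sum_{i\ge1}c_iu_i$ and $J=\bE DG(z)$, this gives
$$\bE[G(z)u^\top]=JX\Gamma^{1/2}+\sum_{i=1}^kc_iR_i .$$
Also $\bE[M\bw_*u^\top]=\sum_ic_ia_iM\Gamma^{1/2}=M\Gamma^{1/2}$. Subtracting,
$$(JX-M)\Gamma^{1/2}=\bE[eu^\top]-\sum_{i=1}^kc_iR_i .$$
Since $\bE[uu^\top]\preceq\beta^2I$, Bessel's inequality yields
$$\|(M-JX)\Gamma^{1/2}\|_F^2\le2\beta^2\left(\bE b^2(\bw_*)+\bar v/t\right).$$
By \eqref{eq:hermite} and $\lambda=2/t$, we also have $\lambda\|J\|_F^2\le4\bar v/t$.
The lemma follows from \eqref{eq:Phi} and $2\beta^2+4\le260k^5s$.
\end{proof}

We are ready to prove the two theorems.

\begin{proof}[\bf Proof of Theorem \ref{thm:point}]
If $\Delta=0$, take $\Gamma=0$ and any $\mu\in\cW$. So assume $\Delta>0$.
Let $A$ be given by Lemma \ref{lem:one}, and put $k=\lceil3\log_2\omega\rceil$ and $s=131k^3$.
Fix a finitely supported prior $\pi$, let $\bw\sim\pi$, and take $Q,U$ from Lemma \ref{lem:local}.
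Let $\nu_{Q,U}$ be the conditional law of $\bw$, with mean $\mu_{Q,U}$ and covariance $\Gamma_{Q,U}$.

Apply Lemma \ref{lem:linear} to $\nu=\nu_{Q,U}$, with $\bw_0$ a minimizer of $\psi$ on the support of
$\nu$. As the sublevel sets of $\psi$ are convex, $\psi(\bw_*)\le\max_{1\le i\le k}\psi(\bw_i)$.
Hence $\bE\psi(\bw_*)\le k\int\psi\,d\nu$. If $\psi$ is convex, this holds without the factor $k$,
which accounts for the two exponents in the theorem. Averaging over $(Q,U)$ gives
\begin{equation}\label{eq:genie}
\bE L(\bw;\mu_{Q,U},\Gamma_{Q,U})=\bE\Phi(\Gamma_{Q,U})\le Ck^9\int\psi\,d\pi .
\end{equation}

The variable $U$ is not observed, so we use the following rule. Generate $Q$ from $\by'$, draw $\hat U$
from the conditional law of $U$ given $Q$, and output $(\mu_{Q,\hat U},\Gamma_{Q,\hat U})\in\cA$.
The relative entropy of the law of $(\bw,Q,U)$ with respect to that of $(\bw,Q,\hat U)$ is
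$I(U;\bw\,|\,Q)$. By Pinsker's inequality, their total variation distance is at most
$2^{-k}\sqrt{1+B^2}\le\omega^{-5/2}$.

For $(\mu,\Gamma)\in\cA$, the choice $J=0$ in \eqref{eq:Phi} shows that
$\lambda\|MS\|_F^2\le\Phi(\Gamma)\le\Delta^2$. Therefore, on $\cW\times\cA$,
$$0\le L\le2\Delta^2+2\Delta^2B^2/\lambda+\Delta^2\le\omega\Delta^2 .$$
Together with \eqref{eq:genie}, this shows that our rule satisfies
$$\int r\,d\pi\le Ck^9\int\psi\,d\pi+\Delta^2\omega^{-3/2}.$$
Since $\omega^{-3/2}<\omega^{-1}$, Lemma \ref{lem:minimax} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:minimax}]
The first inequality in (i) is \eqref{eq:jensen}. Theorem \ref{thm:point} with constant $\psi$ gives
$\Rk(t)\le C(\log\omega)^8\Ra(t)+\Delta^2/\omega$. To absorb the last term, take a segment in $\cW$
that realizes $\Delta$ and shrink it by the factor $\omega^{-1/2}$. The laws of the $t$ blocks at the
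two new endpoints have relative entropy at most $tB^2/(2\omega)\le1/2$.
Le Cam's two point bound then gives $\Ra(t)\ge\Delta^2/(16\omega)$.

For (ii), fix $\pi$ and let $m$ and $\Sigma$ be the posterior mean and covariance given $\by'$.
For any $(\mu,\Gamma)$, the posterior expectation of $L$ is
$$\|M(I-SX)(m-\mu)\|^2+\|M(I-SX)\Sigma^{1/2}\|_F^2+\lambda\|MS\|_F^2\ge\Phi(\Sigma),$$
with equality at $(m,\Sigma)\in\cA$. So the Bayes risk is $\bE\Phi(\Sigma)$, and (ii) follows from
Lemma \ref{lem:minimax} with constant $h$.
\end{proof}

\section{Prediction error and the bias-variance trade-off}
\label{sec:width}

For the prediction error, the kernel can be replaced by a subspace. Let $M=X/\sqrt n$ and $\cF=X\cW$,
and let $\dist_n$ be the Euclidean distance in $\RR^n$ divided by $\sqrt n$. Define
$$d_t^2(\cF)=\inf_\cV\ \sup_{f\in\cF}\
\bE\left[\dist_n^2(f,\cV)+\frac{\sigma^2\dim\cV}{nt}\right].$$
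The infimum is over all possibly randomized choices of an affine subspace $\cV\subset\RR^n$ from
\emph{one} block $\by\sim N(f,\sigma^2I)$.

If $\cV$ is required to be a point, this is the minimax risk of one block. If $\cV$ may not depend on
the data, it is the risk of the best projection estimator on $nt$ observations, which is determined by
the Kolmogorov widths of $\cF$. So $d_t$ is a data dependent Kolmogorov width.

\begin{theorem}\label{thm:width}
For the prediction error and every compact convex $\cW$, the following hold.
\begin{enumerate}
\item[{\rm (i)}] $\frac12\Ra(t)\le d_t^2(\cF)\le C(\log\omega)^8\,\Ra(t)$.
\item[{\rm (ii)}] Let $0<b_0^2\le v_0$, and define $\omega$ with $t=\lceil v_0/b_0^2\rceil$.
If an estimator from one block has bias at most $b_0$ and variance at most $v_0$ on $\cF$, then some
choice of $\cV$ satisfies, for all $f\in\cF$,
$$\bE\dist_n^2(f,\cV)\le C(\log\omega)^8\,b_0^2,\qquad
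\frac{\sigma^2}n\bE\dim\cV\le C(\log\omega)^8\,v_0 .$$
Conversely, if these two bounds hold without the factor $C(\log\omega)^8$, then some estimator has
squared bias at most $2b_0^2$ and variance at most $4v_0$ on $\cF$.
\end{enumerate}
\end{theorem}

By (ii), least squares on a selected subspace attains the optimal trade-off at every level of the bias,
up to the logarithmic factor. The following illustration shows how (i) gives lower bounds.

\begin{remark}\rm
Let $n=p=t$, $X=I$, $\sigma=1$, and let $\cW$ be the unit $\ell_1$ ball. Let $P$ project onto the linear
span of $\cV$ and put $\Xi_j=1-P_{jj}+\tr P/t\in[0,2]$. Since $\sum_j\Xi_j=t$, some $\Xi_j$ has mean at
least $1$ under $f=0$. By the Cauchy--Schwarz inequality, it has mean at least $1/(2{\rm e})$ when $f$ is
the $j$th coordinate vector. Hence $nd_t^2(\cF)\ge1/(2{\rm e})-1/t$. For large $t$, every averaging
scheme thus has worst case squared Euclidean error at least $c(\log t)^{-8}$, while the LASSO on the
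pooled data has error $O(\sqrt{\log t/t})$.
\end{remark}

Next we show that convexity is needed, and that the kernel has to be learned.

\begin{theorem}\label{thm:examples}
Let $X=M=I$ and $\sigma=1$. Each of the following holds for infinitely many $t$, with
$\log\omega\le C\log t$.
\begin{enumerate}
\item[{\rm (i)}] There is a finite, nonconvex set $\cW$ with $\Rk(t)\ge c\,t^{1/3}\Ra(t)>0$.
\item[{\rm (ii)}] There is a compact convex set $\cW$ with $\Ra(t)\le Ct^{3/2}(\log t)^{1/4}$ on which
every selection rule with a nonrandom $\Gamma$ has $\sup_\cW r\ge c\,t^2$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorem \ref{thm:width} and Theorem \ref{thm:examples}}
\label{sec:pf2}

We first pass between kernels and subspaces. Here $\dist$ is the Euclidean distance and $f=X\bw$.

\begin{lemma}\label{lem:sub}
{\rm (i)} Every pair $(\mu,\Gamma)$ determines an affine subspace $\cV$ such that, for all $\bw$,
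$$\dist^2(f,\cV)+\lambda\dim\cV\le4\|X(I-SX)(\bw-\mu)\|^2+4\lambda\|XS\|_F^2 .$$
{\rm (ii)} Let $\cV$ be chosen from $\by'$, and let $\hat f$ be the orthogonal projection of $\by''$
onto $\cV$. Its Euclidean bias $b$ and variance $v$ satisfy $b^2\le\bE\dist^2(f,\cV)$ and, for all $t\ge1$,
$$b^2+v/t\le\bE\left[\dist^2(f,\cV)+2\sigma^2\dim\cV/t\right].$$
\end{lemma}

\begin{proof}
The matrix $H=XS$ is symmetric with eigenvalues in $[0,1)$, and $X(I-SX)=(I-H)X$. For (i), let $\cV$ be
$X\mu$ plus the span of the eigenvectors of $H$ with eigenvalue at least $1/2$.
For (ii), note that given $\cV$, the mean of $\hat f$ is at distance $\dist(f,\cV)$ from $f$ and its
variance is $2\sigma^2\dim\cV$. Then argue as in \eqref{eq:jensen}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:width}]
Since $\by'$ can be generated from $\by$, Lemma \ref{lem:sub}(i) gives $d_t^2(\cF)\le4\Rk(t)$.
With Theorem \ref{thm:minimax}, this proves the second inequality in (i).

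Conversely, suppose we are given a way to choose $\cV$ from one block. Fix $f_0\in\cF$ and let
$\phi(x)=f_0+(x-f_0)/\sqrt2$. Then $\phi(\by')$ is a block with mean $\phi(f)\in\cF$. Choose $\cV$ from
it and put $\cV'=\phi^{-1}(\cV)$. We have $\dim\cV'=\dim\cV$ and
$\dist^2(f,\cV')=2\dist^2(\phi(f),\cV)$. Apply Lemma \ref{lem:sub}(ii) to $\cV'$, and project $\hat f$
onto the range of $X$, which increases neither bias nor variance. This proves the first inequality in (i).
Taking $t=1$ in that lemma, it also proves the converse in (ii).

Finally, the hypothesis of (ii) implies $\Ra(t)\le2b_0^2$. So the direct part follows from (i) and
$tb_0^2\le2v_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:examples}]
(i) Let $d$ be large, $t=d^3$ and $q=d(d-1)/2$. For $u\in\RR^d$ let $h(u)=(u_iu_j)_{i<j}\in\RR^q$, and put
$$\cW=\left\{(u,\,t^{-1/2}h(u)):u\in\{-1,1\}^d\right\}.$$
Then $B^2\le Cd$. If $z$ denotes the first $d$ coordinates of a block, the quadratic estimator
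$(z,t^{-1/2}h(z))$ is unbiased and has variance $d+3q/t\le2d$. So $\Ra(t)\le2d/t$. Also $\Ra(t)>0$ by the
two point bound.

Let $u$ be uniform and let $\cV$ be chosen from $\by'$. Let $P$ be the orthogonal projection of $\RR^q$
onto the linear span of the last $q$ coordinates of the points of $\cV$. Then
$$t\dist^2(\bw,\cV)+\dim\cV+1\ge\Xi:=\|(I-P)h(u)\|^2+\tr P,\qquad0\le\Xi\le2q .$$
Replace the last $q$ coordinates of $\by'$ by pure noise. By Pinsker's inequality, this changes the law of
$(u,\by')$ by at most $\sqrt{q/(8t)}\le d^{-1/2}$ in total variation.

Under the new law, the $u_i$ are independent given $\by'$. Their conditional variances $s_i\in(0,1]$ are
independent, and their common mean $c_0>0$ is an absolute constant. The products of two conditionally
centered $u_i$ are orthogonal to each other and to all affine functions of $u$. Hence
$$\bE[h(u)h(u)^\top\,|\,\by']\succeq\Lambda:={\rm diag}(s_is_j)_{i<j}.$$
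Since $\Lambda\preceq I$, we get $\bE[\Xi\,|\,\by',P]\ge\tr((I-P)\Lambda)+\tr P\ge\tr\Lambda$.
Under the original law, therefore, $\bE\Xi\ge q(c_0^2-2d^{-1/2})$.
Lemma \ref{lem:sub}(i) now gives $\Rk(t)\ge cd^2/t$, which proves (i).

(ii) Let $t$ be large and $d=t^2$. Consider the group LASSO ball
$$\cW=\Big\{\bw=(\bw^1,\ldots,\bw^t)\in(\RR^d)^t:\ \sum_{g=1}^t\|\bw^g\|\le\sqrt d\Big\}.$$
Then $B^2\le4d$. Let $N_g$ be the squared norm of the $g$th group of $\by'$, minus $2d$.
Put $h=C_0\sqrt{d\log d}$ with $C_0$ a large constant. By the Gaussian and chi-square tail bounds, with
probability at least $1-1/d$ we have $|N_g-\|\bw^g\|^2|\le h$ for all $g$.

Let $\cV$ be spanned by the groups with $N_g>2h$. On the above event, every selected group has
$\|\bw^g\|^2>h$, so at most $\sqrt{d/h}$ groups are selected. Every other group has $\|\bw^g\|^2\le3h$. Thus
$$\dist^2(\bw,\cV)\le\sqrt{3hd},\qquad\dim\cV/t\le d/\sqrt h .$$
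Off the event, both quantities are at most $d$. Lemma \ref{lem:sub}(ii) gives
$\Ra(t)\le Cd^{3/4}(\log d)^{1/4}$.

Now let $\Gamma$, and hence $S$, be nonrandom. If $\|S\|_F^2\ge td/8$, then $r\ge d/4$. Otherwise the
columns of $S$ in some group have squared Frobenius norm at most $d/8$. That group then contains a
subspace $E$ of dimension at least $d/2$ on which $\|S\bw\|\le\|\bw\|/2$. Let $\hat\bw\in E$ minimize
$\|(I-S)(\hat\bw-\mu)\|$. For $\bw\in E$,
$$\|\hat\bw-\bw\|\le2\|(I-S)(\hat\bw-\bw)\|\le2\|(I-S)(\mu-\bw)\|.$$
The estimator $\hat\bw$ uses only $\by'$, and the minimax risk from $\by'$ on the ball of radius $\sqrt d$
in $E$ is at least $cd$. Hence $\sup_\cW r\ge cd$.
\end{proof}

\section{Learning with block wise streaming data}
\label{sec:stream}

In a data stream, the final number of blocks is unknown and earlier outputs cannot be revised.
This costs only a constant factor. Let block $i$ use the local version of \eqref{eq:alg}, with a nearly
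optimal selection rule and with $\lambda$ both chosen for $i$ blocks. The estimate is updated by
$$\bar\bw_t=\frac{t-1}t\,\bar\bw_{t-1}+\frac1t\,\hat\bw_t^\sharp .$$
By Lemma \ref{lem:one}, $t\Ra(t)=\inf_A\sup_\bw\{tb^2(\bw)+v(\bw)\}$ is nondecreasing in $t$, and so is
$\omega$. Fix $t$ and put $E_t=C(\log\omega)^8\Ra(t)$. By Theorem \ref{thm:minimax}, the bias and variance
of block $i\le t$ satisfy $b_i^2+v_i/i\le tE_t/i$. Therefore
$$\mse(\bw)\le\Big(\frac1t\sum_{i=1}^t\sqrt{tE_t/i}\Big)^2+\frac1{t^2}\sum_{i=1}^ttE_t\le5E_t .$$
So one incremental algorithm is nearly optimal among all averaging schemes at every time.

The blocks may also have different designs $X_i$, provided that
$\gamma^{-1}X^\top X\preceq X_i^\top X_i\preceq\gamma X^\top X$ for a known $X$ and some $\gamma\ge1$.
By a linear map and added noise, such a block can be turned into one with design $X$ and noise variance
$\gamma\sigma^2$. In the same way it can be simulated from one with variance $\sigma^2/\gamma$.
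Shrinking $\cW$ towards one of its points shows that multiplying $\sigma^2$ by $\gamma$ multiplies $\Ra(t)$
by at most $\gamma$. Hence the optimal averaging risk with the designs $X_i$ is within a factor $\gamma$
of $\Ra(t)$.

\section{Conclusions and discussions}
\label{sec:conclusion}

On a convex class, averaging arbitrary estimators is equivalent, up to logarithmic factors, to ridge
regression with a pilot and a kernel learned from one block. This gives a precise form to the suggestion in
\cite{wu} that higher order bias correction is unnecessary. It also identifies two conditions that this
suggestion needs: the class should be convex, and the kernel of the correction should depend on the data.

The results have three limitations. First, the selection rule comes from a minimax argument, and we do not
claim that it can be computed efficiently. Second, the powers of the logarithm are unlikely to be optimal,
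and we do not know whether an absolute constant suffices in Theorem \ref{thm:minimax}. Third, we assumed
Gaussian noise of known variance and comparable designs. When the design is random and the blocks are so
small that their Gram matrices differ greatly, there is a further source of bias that our theorems do not
address.

\begin{thebibliography}{99}

\bibitem{ag} R.~Ahlswede and P.~G\'acs.
Spreading of sets in product spaces and hypercontraction of the Markov operator.
{\em Ann. Probab.}, 4, 1976.

\bibitem{austin} T.~Austin.
Measure concentration and the weak Pinsker property.
{\em Publ. Math. IH\'ES}, 128, 2018.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux.
{\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{barbour} A.~D. Barbour.
Asymptotic expansions based on smooth functions in the central limit theorem.
{\em Probab. Theory Related Fields}, 72, 1986.

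\bibitem{dsh} A.~Derumigny and J.~Schmidt-Hieber.
On lower bounds for the bias-variance trade-off.
{\em Ann. Statist.}, 51, 2023.

\bibitem{donoho} D.~L. Donoho.
Statistical estimation and optimal recovery.
{\em Ann. Statist.}, 22, 1994.

\bibitem{dlm} D.~L. Donoho, R.~C. Liu, and B.~MacGibbon.
Minimax risk over hyperrectangles, and implications.
{\em Ann. Statist.}, 18, 1990.

\bibitem{eldan} R.~Eldan.
Taming correlations through entropy-efficient measure decompositions with applications to mean-field
approximation. {\em Probab. Theory Related Fields}, 176, 2020.

\bibitem{gsw} Z.-C. Guo, L.~Shi, and Q.~Wu.
Learning theory of distributed regression with bias corrected regularization kernel network.
{\em J. Mach. Learn. Res.}, 18, 2017.

\bibitem{llst} J.~D. Lee, Q.~Liu, Y.~Sun, and J.~E. Taylor.
Communication-efficient sparse regression.
{\em J. Mach. Learn. Res.}, 18, 2017.

\bibitem{lizadik} S.~Li and I.~Zadik.
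Functional inequalities from the fundamental limits of Bayesian estimation.
arXiv:2611.05831, 2026.

\bibitem{lincevher} J.~Lin and V.~Cevher.
Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms.
{\em J. Mach. Learn. Res.}, 21, 2020.

\bibitem{liuli} A.~Liu and J.~Li.
Clustering mixtures with almost optimal separation in polynomial time.
In {\em Proceedings of STOC}, 2022.

\bibitem{lsc} M.~Liu, Z.~Shang, and G.~Cheng.
How many machines can we use in parallel computing for kernel ridge regression?
arXiv:1805.09948, 2018.

\bibitem{low} M.~G. Low.
Bias-variance tradeoffs in functional estimation problems.
{\em Ann. Statist.}, 23, 1995.

\bibitem{nemirovski} A.~Nemirovski.
Topics in non-parametric statistics.
In {\em Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.

\bibitem{neykov} M.~Neykov.
On the minimax rate of the Gaussian sequence model under bounded convex constraints.
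{\em IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem{sunwu} H.~Sun and Q.~Wu.
Optimal rates of distributed regression with imperfect kernels.
{\em J. Mach. Learn. Res.}, 22, 2021.

\bibitem{talagrand} M.~Talagrand.
Transportation cost for Gaussian and other product measures.
{\em Geom. Funct. Anal.}, 6, 1996.

\bibitem{tpb} N.~Tishby, F.~C. Pereira, and W.~Bialek.
The information bottleneck method.
In {\em Proceedings of the 37th Allerton Conference}, 1999.

\bibitem{wu} Q.~Wu.
Bias correction for regularized regression and its application in learning with streaming data.
arXiv:1603.04882, 2016.

\bibitem{zdw} Y.~Zhang, J.~Duchi, and M.~Wainwright.
Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates.
{\em J. Mach. Learn. Res.}, 16, 2015.

\end{thebibliography}

\end{document}
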